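\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{question}{Question}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Learnability of Mixture Models from Quantum Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study generative modelling from quantum samples, that is, from copies of the state whose amplitudes are the square roots of the unknown probabilities. Our main result is that every mixture of $k$ Gaussians in $\R^n$, with means of norm at most $\kappa$ and covariance eigenvalues in $[1/\kappa,\kappa]$, can be learned to total variation distance $\epsilon$ in time $\exp(\operatorname{polylog}(nk\kappa/\epsilon))$. The components may overlap and may have unrelated covariances. The learner outputs a classical generator and a classical density evaluator. From classical samples, finding such an evaluator is known to be as hard as worst-case lattice problems, already for $k$ and $\kappa$ polynomial in $n$. We also show that mixtures of polynomially many product distributions, Markov chains or deterministic probabilistic automata can be learned from quantum samples in polynomial time. If learning parity with noise is hard for quantum computers, the last class has no efficient generator learner from classical samples.
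\end{abstract}

\section{Introduction}

In the distribution learning model of Kearns et al.~\cite{KMRRSS}, an algorithm sees samples from an unknown distribution and must produce a generator or an evaluator for a nearby one. Sweke, Seifert, Hangleiter and Eisert~\cite{SSHE} proved that quantum computation helps with this task, under the decisional Diffie--Hellman assumption. Their distributions are built from a pseudorandom function, and their learner recovers its key from one sample by taking discrete logarithms. They asked for advantages which do not rest on that primitive, for learners which use many samples and only approximate their target, and for advantages which require \emph{quantum samples}. Later work has obtained separations from the hardness of quantum sampling~\cite{KMD}, and has separated quantum from classical samples relative to an oracle~\cite{Chen}. Quantum examples are also known to help with DNF formulas~\cite{BJ} and noisy linear equations~\cite{CSS,GKZ}.

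Behind these questions lies a broader one: can a quantum learner handle a standard statistical model which classical learners cannot? Gaussian mixtures are the natural test. Known algorithms for general mixtures of $k$ Gaussians in $\R^n$ take time at least $n^{\Omega(k)}$~\cite{MV,BDJKKV}. Statistical query algorithms cannot do better~\cite{DKS17}, and density estimation is as hard as worst-case lattice problems~\cite{BRST,GVV}. Quasi-polynomial time is known in special cases, such as identity covariances~\cite{DK}. The discrete counterpart, mixtures of $k$ product distributions, has $n^{\poly(k)}$-time algorithms~\cite{FOS,CM} and an $n^{\Omega(\sqrt k)}$ statistical query lower bound~\cite{CM}.

In this work we show that quantum samples overcome both barriers. Gaussian mixtures whose parameters are bounded by $\kappa$ can be learned in time quasi-polynomial in $n$, $k$, $\kappa$ and $1/\epsilon$ (Theorem~\ref{t:gauss}). Mixtures of product distributions, and more generally of deterministic probabilistic automata, can be learned in polynomial time (Theorem~\ref{t:discrete}). Neither result assumes separation between components or a lower bound on their weights.

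Three points about the setting should be kept in mind. First, the learner only receives copies of a fixed state, which carries no component label. It has no query access to the density or to a preparation circuit. Second, learning is improper: the output is a pair of classical circuits, and the mixture parameters are not recovered. Third, the algorithms need a fault-tolerant quantum computer, and we have not optimized their large exponents.

The proofs combine two ideas. The first handles the square root. A quantum sample of a mixture is not a linear combination of quantum samples of its components, so tomography of states with bounded extent~\cite{AD} does not directly apply. We also use boosting, but show that the error of a poor hypothesis correlates with a power of a single component, multiplied by a function which the learner already knows. The monotonicity argument behind this is close in spirit to learning with monotone link functions~\cite{KKKS}.

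The second idea is a division of labour between position and momentum. Low-degree moments reveal directions in which a component is unusually \emph{wide}. Using them, ordinary samples locate each component up to a few unknown directions, in which it may be very \emph{narrow}. These are the directions exploited by the classical lower bounds. A Fourier transform of the quantum state makes them wide, and the same moment argument then finds them. Our moment argument draws on filtering for list-decodable estimation~\cite{DKS18,DKLPP} and on the random contractions of Barak, Kelner and Steurer~\cite{BKS}.

Section~\ref{s:setting} fixes the model and states the question. Section~\ref{s:learners} constructs the learners. Section~\ref{s:hard} treats hardness from classical samples, and Section~\ref{s:end} lists open problems.

\section{Learning Mixtures from Quantum Samples}\label{s:setting}

Let $P$ be a distribution on a finite set, or a density on $\R^n$. Following Ref.~\cite{SSHE}, a \emph{quantum sample} is a copy of the unit vector $\psi=\sqrt P$. Norms without a subscript are Euclidean or $L^2$ norms, and $\|\cdot\|_F$ is the Frobenius norm.

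\begin{definition}[Learning a Distribution Class]
An algorithm learns a class if, for every $P$ in the class and every given $0<\epsilon<1/2$, it outputs two classical circuits which with probability at least $0.99$ have the following properties. The first, the \emph{generator}, samples a distribution within total variation distance $\epsilon$ of $P$. The second, the \emph{evaluator}, computes a function $\tilde P$ with $\|\tilde P-P\|_1\le\epsilon$.
\end{definition}

\begin{definition}[Gaussian Mixtures]
For $\kappa\geq1$, the class $\mathcal G(n,k,\kappa)$ consists of the mixtures $\sum_{i\le k}w_i\N(m_i,\Sigma_i)$ on $\R^n$ with $\|m_i\|\le\kappa$ and $\kappa^{-1}I\preceq\Sigma_i\preceq\kappa I$.
\end{definition}

\begin{definition}[Mixtures of Automata]
A \emph{deterministic probabilistic automaton} starts in a fixed state. At step $j\le n$, in state $s$, it emits a symbol $x_j\in\mathcal X$ from a distribution depending on $(j,s)$, and moves to a state determined by $(j,s,x_j)$. The class $\mathcal A(n,k,\chi)$ consists of the mixtures of $k$ such automata with $\chi$ states each.
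\end{definition}

\noindent Product distributions have $\chi=1$, and Markov chains have $\chi=|\mathcal X|$. The learner knows the parameters of the class.

\begin{question}\label{q:main}
Can these classes be learned from quantum samples without an exponential dependence on the number of components?
\end{question}

\noindent\textbf{Precision.} We describe the Gaussian learner in terms of wavefunctions on $\R^n$. It can equally use the discrete oracle of Ref.~\cite{SSHE} for $P$ rounded to a grid of mesh $h$ in a large box. Indeed, convexity of Fisher information gives $\|\nabla\psi\|^2\le n\kappa/4$. By the Poincar\'e inequality, the rounded sample, read as a step function, is within $O(h\sqrt{n\kappa})$ of $\psi$. A learner running in time $T$ therefore only needs $1/h$ and the box size to be $\poly(n,\kappa,T)$, and it can refine the grid itself by appending $|+\rangle$ qubits. The functions which it constructs have Lipschitz constants at most $\exp(\poly(T))$ on the box. Registers of $\poly(T)$ bits thus implement pointwise multiplications, Fourier transforms and linear changes of variables~\cite{KW} with negligible error. We suppress this error below.

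\section{Quantum Learners for Mixture Models}\label{s:learners}

We now answer Question~\ref{q:main} in the affirmative. Section~\ref{ss:boost} reduces learning to a weak correlation problem, and Section~\ref{ss:discrete} solves that problem for automata. Sections~\ref{ss:quad}--\ref{ss:main} solve it for Gaussians.

\subsection{From Weak to Strong Learning}\label{ss:boost}

A \emph{base vector} is a unit vector $e\ge0$, given with circuits which evaluate $e(x)$, classically sample $e^2$, and prepare the state $e$. An \emph{atom} is a pointwise product $ce$, where $e$ is a base vector and $c$ is a complex function with $|c|\le1$, given by a circuit.

The learner maintains a function $\phi\geq0$ whose \emph{residual} $r=\psi-\phi$ has $\|r\|\le1$. We call $\phi$ \emph{active} if
\[
\|r\|\ge\epsilon\qquad\text{and}\qquad\ip r\phi\ge-\epsilon^2/4 .
\]
A \emph{weak learner with advantage $\gamma$} can evaluate $\phi$ coherently and receives copies of $r/\|r\|$. It outputs a list of atoms, whose circuits may use the value $\phi(x)$ when computing $c(x)$. If $\phi$ is active, then with probability at least $1/2$ the list must contain an atom $f$ with $|\ip fr|\ge\gamma$.

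\begin{lemma}[Boosting]\label{l:boost}
A weak learner with advantage $\gamma$ and running time $T$ yields a learner with running time $\poly(T,1/\gamma,1/\epsilon)$.
\end{lemma}

\begin{proof}
Start from $\phi=0$, and put $\Delta=\min(\gamma^2/4,\epsilon^4/64)$. In each round, run the weak learner $O(\log(1/\Delta))$ times. Form the candidate $(1-\epsilon^2/16)\phi$, and the candidates $|\phi+bf|$ for each listed $f$ and each $b\in\frac\gamma2\{\pm1,\pm i\}$.

Suppose $\|r\|\ge\epsilon$. If $\phi$ is not active, the first candidate lowers $\|r\|^2$ by at least $\epsilon^4/64$, since $\|\phi\|\le2$. If $\phi$ is active, some choice gives $\|r-bf\|^2\le\|r\|^2-\gamma^2/\sqrt2+\gamma^2/4$, and taking the absolute value cannot increase the distance to $\psi\ge0$. In both cases some candidate gains $\Delta$.

Estimate all squared distances to within $\Delta/8$. Move to the best candidate if its estimated gain is at least $\Delta/2$, and stop otherwise. There are at most $4/\Delta$ moves, and at the end $\|r\|<\epsilon$. Then $\|\phi^2-P\|_1\le3\epsilon$, and $\phi^2/\|\phi\|^2$ is within total variation distance $\epsilon$ of $P$. We rescale $\epsilon$ by a constant.

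It remains to implement these steps. All earlier hypotheses are evaluated at the same point $x$, so the circuit for $\phi$ grows additively. After $j$ atoms have been used, $\phi\le e_1+\dots+e_j$ pointwise, where the $e_s$ are their base vectors. Hence $\phi^2\le j\sum_se_s^2$, and rejection sampling gives the classical generator.

A linear combination of the preparation circuits, followed by a controlled rotation, prepares $\phi/j$ as a flagged branch of a unitary. Running this unitary, and running its inverse on $\psi$, estimates $\|\phi\|^2$ and $\ip\psi\phi^2$. Since $\ip\psi\phi\ge0$, this gives $\|r\|^2$, and likewise for every candidate. Finally, after the first move,
\[
r=\Big(I-\frac{\phi\phi^T}{\ip\psi\phi}\Big)\psi,\qquad \ip\psi\phi\ge\frac{1-\|r\|^2}2\ge\frac\Delta8 .
\]
When $\|r\|\ge\epsilon$, a linear combination of unitaries and postselection therefore prepare $r/\|r\|$ to error $1/(100T)$ at polynomial cost. We cap the number of attempts.
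\end{proof}

The next lemma supplies functions which correlate with the residual. Put $\xi=\epsilon^2/100$. In each application we choose a function $e_0>0$ with $\|e_0\|\le1$, and write $\phi_+=\phi+\xi e_0$.

\begin{lemma}[Test Functions]\label{l:test}
Let $\phi$ be active, and let $0\le\sigma\le\psi$ with $\|\psi-\sigma\|\le\xi$. Let $\tau\ge0$ be square integrable, with $\tau\ge\sigma$ wherever $\sigma\ge\phi_+$, and $\tau\le\sigma$ elsewhere. Then $\ip r\tau\ge\epsilon^2/2$.
\end{lemma}

\begin{proof}
Write $r=(\sigma-\phi_+)+u$, where $u=\psi-\sigma+\xi e_0\ge0$ has norm at most $2\xi$. Pointwise,
\[
(\sigma-\phi_+)(\tau-\phi_+)\ge(\sigma-\phi_+)^2,\qquad u(\tau-\phi_+)\ge-u\phi_+ .
\]
As $\|\phi_+\|\le3$, we get $\ip r{\tau-\phi_+}\ge(\epsilon-2\xi)^2-6\xi\ge0.9\epsilon^2$. Now add $\ip r{\phi_+}\ge-\epsilon^2/4-\xi$.
\end{proof}

\subsection{Discrete Mixtures in Polynomial Time}\label{ss:discrete}

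We use the following result on matrix product states (MPS).

\begin{lemma}[{\cite[Theorem 1.5]{BBK}}]\label{l:mps}
Given copies of any state on $n$ qudits of dimension $|\mathcal X|$, one can output, in time $\poly(n,|\mathcal X|,\chi,1/\zeta)$ and with probability $0.99$, an MPS of polynomial bond dimension whose fidelity with the state is at least that of the best MPS of bond dimension $\chi$, minus $\zeta$.
\end{lemma}

\begin{theorem}[Learnability of Discrete Mixtures]\label{t:discrete}
The class $\mathcal A(n,k,\chi)$ can be learned from quantum samples in time $\poly(n,k,\chi,|\mathcal X|,1/\epsilon)$.
\end{theorem}

\begin{proof}
Write $P=\sum_jw_jP_j$ and $a_j=\sqrt{w_jP_j}$, and let $\phi$ be active. Take $e_0=|\mathcal X|^{-n/2}$, so that $|\log\phi_+|\le U:=n\log|\mathcal X|+\log(1/\xi)$. With $\Gamma=3\sqrt k$, define
\[
h(u)=\min\{e^u,\ \Gamma e^{-(u-\log\Gamma)/U}\},\qquad
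\tau=\sum_ja_j\,h\big(\log(a_j/\phi_+)\big),
\]
where terms with $a_j=0$ vanish.

We check the hypothesis of Lemma~\ref{l:test} with $\sigma=\psi$. Always $\tau\le\psi^2/\phi_+$, which settles the case $\psi<\phi_+$. Suppose $\psi\geq\phi_+$. If every $a_j\le\Gamma\phi_+$, then $\tau=\psi^2/\phi_+\ge\psi$. Otherwise the largest $a_j$ alone contributes at least $\Gamma a_j/e\ge\sqrt k\,a_j\ge\psi$. Hence $\ip r\tau\ge\epsilon^2/2$.

Direct integration gives $h(u)=\int\hat h(\omega)e^{i\omega u}d\omega$, with
\[
|\hat h(\omega)|=\frac{\Gamma(1+1/U)}{2\pi\sqrt{(1+\omega^2)(U^{-2}+\omega^2)}}\le\frac{\Gamma U}{\pi(1+\omega^2)} .
\]
Therefore
\[
\ip r\tau=\sum_j\int\hat h(\omega)\,w_j^{(1+i\omega)/2}\,\big\langle\phi_+^{i\omega}r,\ P_j^{(1+i\omega)/2}\big\rangle\,d\omega .
\]
Put $\Omega=12kU/\epsilon^2$. Since $\sum_j\sqrt{w_j}\le\sqrt k$, the frequencies $|\omega|>\Omega$ contribute at most $\epsilon^2/4$. So for some $j$ and some $|\omega|\le\Omega$, the inner product has modulus at least $1/\Omega$.

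Each string determines the path of the $j$th automaton. Thus $P_j^{(1+i\omega)/2}$ is a unit MPS of bond dimension $\chi$. Moving $\omega$ by at most $1/(2U\Omega)$ in the known phase $\phi_+^{i\omega}$ changes the overlap by at most $1/(2\Omega)$.

For every $\omega\in[-\Omega,\Omega]$ on a grid of that spacing, apply Lemma~\ref{l:mps} to $\phi_+^{i\omega}r/\|r\|$ with $\zeta=1/(8\Omega^2)$. One of the outputs $M$ satisfies $|\ip{\phi_+^{-i\omega}M}r|\ge1/(3\Omega)$. An MPS can be evaluated, sampled and prepared efficiently, and its phases can be removed by evaluating them. So $|M|$ is a base vector and $\phi_+^{-i\omega}M$ is an atom. Lemma~\ref{l:boost} completes the proof.
\end{proof}

\subsection{Detecting a Large Quadratic Form}\label{ss:quad}

This section develops the classical subroutine which we will apply to both position and momentum samples. Each randomized procedure below outputs a list, so its failure probability can be reduced by repeating it and joining the lists. We begin with a lemma on tensors.

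\begin{lemma}\label{l:tensor}
Let $\mathcal V,\mathcal W$ be Euclidean spaces, and let $T\in\mathcal V^{\otimes m}\otimes\mathcal W$ be symmetric in its first $m$ slots, with $\|T\|\le1$. Suppose that an unknown unit vector $a$ has $\|T(a^{\otimes m},\cdot)\|\ge\beta^m$, where $0<\beta\le1$. In time $\exp(\poly(m/\beta))$ times a polynomial in the size of $T$, one can list unit vectors which with high probability include a vector $u$ with $|\ip ua|\ge\beta^2/32$.
\end{lemma}

\begin{proof}
Let $n_j=\|T(a^{\otimes j},\cdot)\|$. Since $n_m\beta^{-m}\ge1\ge n_0$, the maximum of $n_j\beta^{-j}$ is attained at some $j=s+1\ge1$. Put $L^2=16m/\beta^4$. Contract the first $s$ slots with $La+Z_1,\dots,La+Z_s$, for independent standard Gaussian vectors $Z_i$, and call the result $Y$. The terms in its expansion are uncorrelated, so
\[
\E\|Y-L^sT(a^{\otimes s},\cdot)\|^2=\sum_{j<s}\binom sjL^{2j}n_j^2
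\le\frac{n_{s+1}^2}{\beta^2}\big[(L^2+\beta^{-2})^s-L^{2s}\big]\le\frac{L^{2s}n_{s+1}^2}8 .
\]
With probability at least $1/2$ we therefore have $\|Y(a,\cdot)\|\ge L^sn_{s+1}/2$ and $\|Y\|\le2L^sn_{s+1}/\beta$. By Cauchy--Schwarz, the same event has probability at least $e^{-mL^2}/4$ under \emph{unshifted} Gaussian vectors, which we can sample.

View $Y$ as a matrix whose rows are indexed by its first slot. On this event, $a^TYY^Ta\ge(\beta^2/16)\tr YY^T$. At most $32/\beta^2$ eigenvalues of $YY^T/\tr YY^T$ exceed $\beta^2/32$, and $a$ has squared projection at least $\beta^2/32$ onto their eigenvectors. One of these is the required $u$. We try every $s$, make $O(e^{mL^2})$ trials, and list the eigenvectors.
\end{proof}

Let $h_j(x)\in(\R^n)^{\otimes j}$ be the $j$th Hermite tensor divided by $\sqrt{j!}$. A polynomial of \emph{pure degree} $j$ has the form $f=\ip F{h_j}$ with $F$ symmetric. Its norm in $L^2(\N(0,I))$ is $\|f\|_\N=\|F\|$. We use two standard facts~\cite{Janson}: Wick's product formula, and the inequality $\|f\|_4\le3^{j/2}\|f\|_2$ for polynomials of degree $j$ in Gaussian variables.

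\begin{lemma}\label{l:moments}
Let $X\sim\N(m,\Sigma)$, where $\Sigma$ may be singular. Suppose $\|m\|^2\le\rho$ and $\|\Sigma-I\|_F\le\rho$, with $\rho\ge1$. Then every $f$ of pure degree $j\le2t$ satisfies $\E f(X)^2\le(144t^2\rho)^j\|f\|_\N^2$.
\end{lemma}

\begin{proof}
The tensor $\sqrt{d!}\,\E h_d(X)$ is a sum over the partial matchings of its $d$ slots, with $\Sigma-I$ on each pair and $m$ on each unmatched slot. Hence $\|\E h_d(X)\|\le d^d\rho^{d/2}$. Each of the $2j+1$ pure components of $f^2$ has norm at most $3^j\|f\|_\N^2$. So $\E f(X)^2\le(2j+1)3^j(2j)^{2j}\rho^j\|f\|_\N^2\le(36j^2\rho)^j\|f\|_\N^2$.
\end{proof}

For a symmetric matrix $A$, let $q_A(x)=x^TAx-\tr A$. The next lemma finds a quadratic form which is large on a small, well-behaved part of a distribution. The rest of the distribution is arbitrary.

\begin{lemma}[Finding a Quadratic Form]\label{l:quad}
Let $t\geq2$ be even, $b,K\ge1$, $\delta=1/(320t^3b)$ and $B\ge\delta^{-4}$. Let $D$ be a distribution on $\R^n$. Suppose there are a symmetric $A$ with $\|A\|_F=1$, and a measure $H\le D$ of mass at least $2^{-t}$ supported in the ball of radius $K$, such that
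\begin{enumerate}
\item[(i)] $|q_A|\ge B/b$ on the support of $H$;
\item[(ii)] $\int f^2dH\le B^j\|f\|_\N^2$ for every $f$ of pure degree $j\le2t$.
\end{enumerate}
From samples of $D$, in time $(nKt)^{O(t)}\exp(\poly(1/\delta))$, one can list symmetric matrices of unit Frobenius norm which with high probability include an $A'$ with $|\ip{A'}A|\ge\delta^4/32$.
\end{lemma}

\begin{proof}
Put $\alpha=2^{-t}$ and $h=\bigoplus_{j\le2t}B^{-j/2}h_j$. By (ii) and Cauchy--Schwarz, $\int hh^TdH\preceq(2t+1)I$. Draw $N=(nKt)^{O(t)}$ samples $x_i$. For the analysis, put $i$ in a set $\mathcal I$ with probability $(dH/dD)(x_i)$. By Hoeffding's inequality applied entrywise, with high probability $|\mathcal I|\ge\alpha N/2$ and $N^{-1}\sum_{\mathcal I}h(x_i)h(x_i)^T\preceq4tI$. Consequently
\begin{equation}\label{e:inliers}
\Big\|\frac1N\sum_{i\in\mathcal I}u_ih(x_i)\Big\|\le2\sqrt t\qquad\text{for all }u_i\in[0,1].
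\end{equation}

We first discard outliers. Solve, to additive error $\alpha N/8$, the convex program
\[
\text{maximize }\sum_iw_i\quad\text{subject to}\quad w\in[0,1]^N,\quad\Big\|\frac1N\sum_iw_ih(x_i)\Big\|\le\Lambda:=\frac{16\sqrt t}\alpha .
\]
By \eqref{e:inliers}, the weights $(1-\alpha/8)w_i+1_{i\in\mathcal I}(1-w_i)$ are also feasible. Hence $\sum_{\mathcal I}(1-w_i)\le\alpha N/4$, and so $\sum_{\mathcal I}w_i\ge\alpha N/4$. As $t$ is even, (i) gives
\begin{equation}\label{e:signal}
\frac1N\sum_iw_iq_A(x_i)^t\ge\frac\alpha4\Big(\frac Bb\Big)^t .
\end{equation}

The explicit tensors $T_j=(\Lambda B^{j/2}N)^{-1}\sum_iw_ih_j(x_i)$ have norm at most one. By Wick's formula,
\[
q_A^t=\sum_\pi\sqrt{j!}\,\ip{A_\pi}{h_j},\qquad j=2t-2|\pi| .
\]
Here $\pi$ ranges over the partial matchings of the $2t$ slots of $A^{\otimes t}$ which never pair the two slots of one factor, and $A_\pi$ is the corresponding contraction. It is a tensor product of powers of $A$, multiplied by traces $\tr A^a$ with $a\ge2$. Thus $\|A_\pi\|\le1$.

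There are at most $(2t)^{2t}$ matchings, and $\sqrt{j!}\le(2t)^t$. So \eqref{e:signal} gives a matching $\pi$ with
\[
1\ge|\ip{T_j}{A_\pi}|\ge\frac{\alpha B^{|\pi|}}{4\Lambda b^t(2t)^{3t}}\ge B^{|\pi|}\delta^t .
\]
Since $B\ge\delta^{-4}$, we have $|\pi|\le t/4$. At least $m=t/2$ factors of $A^{\otimes t}$ are therefore untouched by $\pi$, and $\|T_j(A^{\otimes m},\cdot)\|\ge(\delta^2)^m$. Apply Lemma~\ref{l:tensor} to every $T_j$ with $j\ge t$, taking $\mathcal V$ to be the symmetric matrices and $\beta=\delta^2$.
\end{proof}

\subsection{Reference Gaussians from Position Samples}

From now on $P\in\mathcal G(n,k,\kappa)$ and $\ell=\log(4nk\kappa/\epsilon)$. \emph{Polylogarithmic} means $\ell^{O(1)}$, and \emph{quasi-polynomial} means $\exp(\ell^{O(1)})$. Put $\eta=\xi^2/2$, and call a component \emph{heavy} if its weight is at least $\eta/k$.

\begin{lemma}[References]\label{l:ref}
There is a polylogarithmic $R$ for which the following holds. From classical samples, in quasi-polynomial time, one can list positive definite matrices $S$, with $S$ and $S^{-1}$ of quasi-polynomial norm, such that with high probability every heavy component $\N(m,\Sigma)$ satisfies
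\[
\|S^{-1/2}(\Sigma+mm^T)S^{-1/2}-I\|_F\le R
\]
for some listed $S$.
\end{lemma}

\begin{proof}
Fix a heavy component and let $M=\Sigma+mm^T$, so that $\kappa^{-1}I\preceq M\preceq2\kappa^2I$. For a candidate $S$, write
\[
Z=S^{-1/2}MS^{-1/2},\qquad\rho=\|Z-I\|_F,\qquad\Phi=\tr(Z-I-\log Z).
\]
We describe a path from $S=I$ to a matrix with $\rho\le R$. It has polylogarithmic length, and each step is one of quasi-polynomially many computable options. The algorithm explores all options to this depth and lists every matrix it meets.

Along the path $\Phi$ will not increase. Initially $\Phi\le\poly(n\kappa)$, and always $\tr Z\le2\Phi+2n$. Hence $\rho\le\poly(n\kappa)$ throughout.

\emph{Finding a direction.} Choose an even $t=O(\ell)$ with $2^{-t}\le\eta/(300k)$. Let $b=1728t^2$, let $\delta$ be as in Lemma~\ref{l:quad}, and set $R=\delta^{-4}$. Suppose $\rho>R$, and transform the samples by $S^{-1/2}$. The component now has squared mean at most $\rho+1$, and covariance within $2\rho+1$ of $I$ in Frobenius norm.

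For $A=(Z-I)/\rho$, the mean of $q_A$ under the component is $\rho$. By hypercontractivity and the Paley--Zygmund inequality, $|q_A|\ge\rho/2$ with probability at least $1/144$. Let $H$ be the weighted component, restricted to this event and to $\|x\|^2\le300\tr Z$. Its mass is at least $2^{-t}$. Guess a power of two $B\in[432t^2\rho,864t^2\rho]$. By Lemma~\ref{l:moments}, Lemma~\ref{l:quad} applies, and gives $A'$ with $|\ip{A'}{Z-I}|\ge\rho\delta^4/32$.

Write $A'=\int_0^1(\Pi_{>u}-\Pi_{<-u})\,du$ in terms of its spectral projectors. Each has rank at most $\min(n,u^{-2})$, so the square roots of the ranks have total integral at most $2+\log n$. Hence one of these at most $2n$ projectors, say $\Pi$ of rank $d$, satisfies
\[
dy^2\ge\beta^2\rho^2,\qquad\text{where}\quad y=\frac{\ip\Pi{Z-I}}d,\quad\beta=\frac{\delta^4}{32(2+\log n)} .
\]

\emph{Taking a step.} Replace $S$ by $S^{1/2}(I+\theta\Pi)^{-1}S^{1/2}$, with $|\theta|\le1/2$. Up to a rotation, $Z$ becomes $(I+\theta\Pi)^{1/2}Z(I+\theta\Pi)^{1/2}$, and $\Phi$ changes by $d(\theta y+\theta-\log(1+\theta))$. There are two cases.
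\begin{enumerate}
\item[(a)] If $y>10$, take $\theta=-1/2$. Then $\Phi$ decreases. The off-diagonal blocks of $Z$ shrink, and the block $Z_1=\Pi Z\Pi$ changes $\rho^2$ by $\tr Z_1-\frac34\|Z_1\|_F^2\le-dy^2/2$. So $\rho^2$ is multiplied by at most $1-\beta^2/2$.
\item[(b)] If $y\le10$, guess a signed power of two $\theta$ between $-y/40$ and $-y/20$. Then $\Phi$ drops by at least $dy^2/50\ge\beta^2\rho^2/50$. Afterwards, clip the eigenvalues $s_i$ of $S$ to $[\kappa^{-1},2\kappa^2]$. This does not increase $\Phi$: in an eigenbasis of $S$ it equals $\sum_i(M_{ii}/s_i+\log s_i)$ plus a constant, and every $M_{ii}$ lies in that interval.
\end{enumerate}

\emph{Counting the steps.} There are at most $O(\ell/\beta^2)$ consecutive steps of type (a). Each lowers the least eigenvalue of $Z$ by a factor of at most two, and each such run starts from a clipped matrix. So before any step of type (b), the least eigenvalue is at least $\exp(-O(\ell/\beta^2))$. Comparing $\lambda-1-\log\lambda$ with $(\lambda-1)^2$ on this range gives $\Phi\le O(\ell/\beta^2)\rho^2$.

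A step of type (b) thus multiplies $\Phi$ by at most $1-\Omega(\beta^4/\ell)$. It can occur only while $\Phi\ge\beta^2/50$. The total number of steps is therefore polylogarithmic.
\end{proof}

\subsection{Narrow Directions from Fourier Samples}

Relative to its reference, a component can still be extremely narrow in a few unknown directions. We now use quantum samples to deal with these. Normalize the Fourier transform as
\[
\hat f(p)=(4\pi)^{-n/2}\int e^{-ip\cdot x/2}f(x)\,dx .
\]
If $g=\sqrt{\N(m,\Sigma)}$, then $\hat g=e^{-ip\cdot m/2}\sqrt{\N(0,\Sigma^{-1})}$.

A \emph{Hermite function} is $\sqrt{\N(0,I)}$ times a product of normalized univariate Hermite polynomials, in some orthonormal coordinate system. For each coordinate system these functions form an orthonormal basis of $L^2(\R^n)$. Their absolute values are base vectors, with cost polynomial in $n$ and the degree.

\begin{lemma}[Weak Learning near a Reference]\label{l:fourier}
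Let $R\ge1$ be polylogarithmic, and let $K\ge2$ and $1/\gamma$ be quasi-polynomial. Suppose that $\|v\|\le1$ and $|\ip gv|\ge\gamma$ for an unknown $g=\sqrt{\N(m,\Sigma)}$ with
\[
\|m\|\le R,\qquad\|\Sigma-I\|_F\le R,\qquad K^{-1}I\preceq\Sigma\preceq\tfrac32I .
\]
From copies of $v/\|v\|$, in quasi-polynomial time, one can list Hermite functions which with high probability include an $f$ with $|\ip fv|\ge\exp(-\ell^{O(1)})$.
\end{lemma}

\begin{proof}
Put $W=\Sigma^{-1}$ and $J=\Sigma+W-2I$. A subscript $V$ denotes compression to a subspace $V$. We first note that, for $\mu\geq1$,
\begin{equation}\label{e:compress}
W_V\preceq\mu I\quad\Longrightarrow\quad0\le\tr J_V\le6\mu R^2\quad\text{and}\quad\|W_V-I\|_F\le7\mu R^2 .
\end{equation}
Indeed, $0\preceq J\preceq W$, and $J$ has eigenvalues $(\lambda-1)^2/\lambda$, where $\lambda$ runs over the eigenvalues of $\Sigma$. Those with $\lambda\ge1/2$ sum to at most $2R^2$. The remaining part of $J$ has rank at most $4R^2$, and its compression has norm at most $\mu$. The last bound follows from $W-I=J-(\Sigma-I)$. Only $\|\Sigma-I\|_F\le R$ and $\Sigma\preceq2I$ were used.

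Let $K'=8\sqrt{nK}/\gamma$. Choose an even, polylogarithmic $t$ with $2^{-t}\le\gamma^2/(128\log_2K')$. Let $b=2304t^2R$, let $\delta$ be as in Lemma~\ref{l:quad}, and set $L=\delta^{-2}$.

We maintain an explicit subspace $V$, initially $\R^n$. Let $F\subseteq V$ be the unknown span of the eigenvectors of $W_V$ with eigenvalue above $3$. By interlacing, $d=\dim F\le4R^2$. Call $V$ \emph{terminal} if
\[
\int_{\|\Pi_Fp\|>L}|\hat g|\,|\hat v|\,dp<\gamma/4 .
\]

\emph{Step 1: if $V$ is not terminal, we find a direction overlapping $F$.} By Cauchy--Schwarz, the measure $\min(|\hat g|^2,|\hat v|^2)$ has mass at least $\gamma^2/32$ on $\{\|\Pi_Fp\|>L\}$. By Markov's inequality, at most $\gamma^2/64$ of this has $\|p\|>K'$. So for some $y=2^aL$, the part with $y\le\|\Pi_Fp\|\le2y$ and $\|p\|\le K'$ has mass at least $2^{-t}$.

Let $H$ be the projection of this part onto $V$. Let $D$ be the distribution obtained by Fourier sampling $v/\|v\|$ and projecting onto $V$. Then $H\le D$. Moreover $H$ is dominated by the restriction of $\N(0,W_V)$ to $\|\Pi_Fp\|\le2y$.

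Conditioned on $\Pi_Fp$, that Gaussian has squared mean at most $4y^2$. By \eqref{e:compress} applied to $V\cap F^\perp$, its covariance is within $21R^2+2R\le4y^2$ of the identity in Frobenius norm. Lemma~\ref{l:moments} therefore gives condition (ii) of Lemma~\ref{l:quad} with $B=576t^2y^2\ge\delta^{-4}$. For $A=\Pi_F/\sqrt d$ we have $q_A\ge(y^2-d)/\sqrt d\ge y^2/(4R)=B/b$ on the support of $H$, which is condition (i).

After guessing $y$, we thus obtain $A'$ with $|\ip{A'}{\Pi_F}|\ge\beta\sqrt d$, where $\beta=\delta^4/32$. If $u_i\in V$ are the eigenvectors of $A'$, then
\[
\beta^2d\le\sum_i\|\Pi_Fu_i\|^4\le d\max_i\|\Pi_Fu_i\|^2 .
\]
Guess an eigenvector $u$ with $\|\Pi_Fu\|\ge\beta$, and replace $V$ by $V'=V\cap u^\perp$.

\emph{Step 2: a terminal subspace is reached quickly.} Let $X=\max(W_V/2,I)$, with the maximum taken on eigenvalues, and let $\Psi(V)=\log\det X\ge0$. Initially $\Psi\le4R^2\log K$. The compression $X_{V'}$ dominates both $W_{V'}/2$ and $I$, so
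\[
\Psi(V')\le\log\det X_{V'}=\Psi(V)+\log(u^TX^{-1}u)\le\Psi(V)-\beta^2/3 .
\]
Hence polylogarithmically many steps suffice. Exploring all guesses gives a quasi-polynomial list of subspaces of polylogarithmic codimension, one of which is terminal.

\emph{Step 3: a terminal subspace gives a Hermite function.} The function
\[
\zeta(p)=1-\big(1-e^{-\|\Pi_Fp\|^2/(2L^2)}\big)^t
\]
takes values in $[0,1]$, and is at least $1-2^{-t}$ when $\|\Pi_Fp\|\le L$. So $|\ip{\zeta\hat g}{\hat v}|\ge\gamma/2$. Expand $\zeta$ by the binomial theorem. For some $1\le a\le t$, the vector
\[
g'=\sqrt{\N(m,\Sigma')},\qquad\Sigma'=\Sigma+\frac{2a}{L^2}\Pi_F,
\]
satisfies $|\ip{g'}v|\ge\gamma_1:=\gamma2^{-t-1}$. We have $\Sigma'\preceq2I$ and $\|\Sigma'-I\|_F\le2R$. Put $W'=\Sigma'^{-1}$. The reweighting of $\hat g$ involves only coordinates in $V$, so
\[
W'_V=\big((W_V)^{-1}+2aL^{-2}\Pi_F\big)^{-1}\preceq L^2I .
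\]

Let $\Delta=(\Sigma'_V-I)\oplus(W'_V-I)$ and $z=(\Pi_Vm,0)$. By \eqref{e:compress}, there is a polylogarithmic $M\ge1$ which bounds $\|\Delta\|_F$, $\tr\Delta$ and $\|z\|^2$. Expand $g'$ in Hermite functions adapted to $V\oplus V^\perp$. Let $\nu$ be the total degree in the coordinates of $V$, distributed according to the squared coefficients. This is the photon number of a Gaussian state with covariance $I+\Delta$ and mean $z$, and its generating function is
\[
\E(1+s)^\nu=\det(I-s\Delta/2)^{-1/2}\exp\Big(\frac s4\,z^T(I-s\Delta/2)^{-1}z\Big).
\]
For $-1<s<0$ this is the standard overlap formula with a thermal state~\cite{Serafini}, and it extends analytically to $s=1/M$. At that point, $-\log(1-x)\le x+x^2$ for $|x|\le1/2$ bounds the right side by $e$. Hence $\Pr[\nu>d_1]\le\gamma_1^2/8$ for a polylogarithmic $d_1$.

The total degree in all coordinates has mean $(\tr(\Sigma'+W'-2I)+\|m\|^2)/4\le nK+R^2$. By Markov's inequality, it exceeds $d_2=8(nK+R^2)/\gamma_1^2$ with probability at most $\gamma_1^2/8$. So $g'$ is within $\gamma_1/2$ of the span of an explicit set of at most
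\[
N=(n+1)^{d_1}(d_2+1)^{\dim V^\perp}
\]
Hermite functions. This number is quasi-polynomial, and one of the functions has overlap at least $\gamma_1/(2\sqrt N)$ with $v$. We list these functions for every subspace found in Step~2.
\end{proof}

\subsection{Gaussian Mixtures in Quasi-Polynomial Time}\label{ss:main}

We can now combine the two stages and prove our main result.

\begin{theorem}[Learnability of Gaussian Mixtures]\label{t:gauss}
The class $\mathcal G(n,k,\kappa)$ can be learned from quantum samples in time $\exp\big(\log^{C}(4nk\kappa/\epsilon)\big)$, where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
Measure quantum samples in the position basis and apply Lemma~\ref{l:ref} once. This gives references $G_l=\N(0,S_l)$ for $l\le N$, with $N$ quasi-polynomial. Put $e_0=N^{-1}\sum_l\sqrt{G_l}$.

\emph{Removing the tails.} Consider a heavy component $\N(m,\Sigma)$, in coordinates in which its reference is $\N(0,I)$. Then $\|m\|^2\le R+1$, $\|\Sigma-I\|_F\le2R+1$, and $\Sigma^{-1}$ has quasi-polynomial norm. Write $\Sigma=\Sigma_0+\Sigma_1$, where $\Sigma_0=\min(\Sigma,\frac65I)$. Then $\tr\Sigma_1\le5(2R+1)^2$.

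The component is the average of $\N(m+y,\Sigma_0)$ over $y\sim\N(0,\Sigma_1)$. Except with probability $\eta$, we have $\|y\|^2\le O(R^2\log(1/\eta))$. Discard the other values of $y$, and discard all components which are not heavy. What remains is a measure $Q\le P$ of mass at least $1-2\eta$. It is a mixture of Gaussians $G=\N(m_0,\Sigma_0)$, each attached to a reference $G_l$ in whose coordinates $\|m_0\|$ and $\|\Sigma_0-I\|_F$ are polylogarithmic.

\emph{Each remaining Gaussian gives a bounded test.} Completing the square shows that $G/\sqrt{G_l}=\Gamma g$, where
\begin{align*}
g&=\sqrt{\N\big(2(2I-\Sigma_0)^{-1}m_0,\ \Sigma_0(2I-\Sigma_0)^{-1}\big)},\\
\Gamma^2&=\det\big(I-(\Sigma_0-I)^2\big)^{-1/2}\exp\big(m_0^T(2I-\Sigma_0)^{-1}m_0\big).
\end{align*}
Since $\Sigma_0\preceq\frac65I$, the vector $g$ satisfies the conditions of Lemma~\ref{l:fourier}, with a larger polylogarithmic $R$. The eigenvalues of $\Sigma_0$ in $[\frac12,\frac65]$ contribute $\exp(O(R^2))$ to $\Gamma$. There are $O(R^2)$ others, each at least inverse quasi-polynomial. So $\Gamma$ has a uniform quasi-polynomial bound.

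\emph{The weak learner.} Let $\phi$ be active. We have $\|\psi-\sqrt Q\|^2\le\int(P-Q)\le\xi^2$. Lemma~\ref{l:test}, with $\sigma=\sqrt Q$ and $\tau=Q/\phi_+$, gives $\ip r{Q/\phi_+}\ge\epsilon^2/2$. Hence one of the Gaussians in $Q$ has $\ip r{G/\phi_+}\ge\epsilon^2/2$. The functions
\[
c_l=\frac{\xi\sqrt{G_l}}{N\phi_+}
\]
take values in $[0,1]$ and are known to the learner. Since $G/\phi_+=(N\Gamma/\xi)\,c_lg$, we obtain
\[
\ip{c_lr}g\ge\frac{\epsilon^2\xi}{2N\Gamma} .
\]
This bound is inverse quasi-polynomial and does not depend on $\phi$.

For every $l$, prepare $v=c_lr$ by postselection, with a cap on the number of attempts, and apply Lemma~\ref{l:fourier} in the coordinates of $G_l$. For the right $l$, the postselection succeeds with inverse quasi-polynomial probability, and some listed Hermite function $f$ has $|\ip{c_lf}r|\ge\exp(-\ell^{O(1)})$. Each $c_lf$ is an atom. We have therefore built a weak learner with quasi-polynomial running time and inverse quasi-polynomial advantage, and Lemma~\ref{l:boost} completes the proof.
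\end{proof}

\section{On Hardness with Classical Samples}\label{s:hard}

For Gaussian mixtures the relevant hardness result is known. Bruna, Regev, Song and Tang~\cite{BRST} give a quantum reduction from worst-case lattice problems, with polynomial approximation factors, to distinguishing a standard Gaussian from certain mixtures which are far from it. Up to negligible error, these mixtures lie in $\mathcal G(n,\poly(n),\poly(n))$. An evaluator $\tilde P$ distinguishes the two cases, because $\int\min(\tilde P,\N(0,I))$ can be estimated by sampling. Thus Theorem~\ref{t:gauss} fails for a quantum computer with classical samples, unless those lattice problems have quasi-polynomial quantum algorithms.

That argument uses the evaluator. As Ref.~\cite{SSHE} explains, hardness of learning a generator alone does not follow directly from weak pseudorandomness. For automata we can prove it with a partitioning argument of the kind used for signatures~\cite{Waters}. The \emph{LPN assumption} states that, for a uniform secret $s\in\mathbb F_2^d$, no polynomial-time quantum algorithm distinguishes classical samples $(x,\ip sx+e)$ from uniform ones with non-negligible advantage. Here $x$ is uniform and $\Pr[e=1]=1/8$.

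\begin{theorem}[Hardness of Generation]\label{t:hard}
Under the LPN assumption, no polynomial-time quantum algorithm given classical samples can output, for every binary $P\in\mathcal A(n,1,4)$ and with probability $19/20$, an efficient classical or quantum generator within total variation distance $1/20$ of $P$.
\end{theorem}

\begin{proof}
Choose uniform secrets $s_{i,b}\in\mathbb F_2^d$ for $i\le d$ and $b\in\{0,1\}$. A sample is $(v_1,x_1,\dots,v_d,x_d,y)$, where the bits $v_i$ and the vectors $x_i$ are uniform, and $y=\sum_i\ip{s_{i,v_i}}{x_i}+e$. An automaton generates it by storing the current $v_i$ and the running parity, which takes four states.

Suppose a learner uses $T=\poly(d)$ samples. Let $t=\lceil\log_2(20T)\rceil$ and choose $w\in\{0,1\}^t$ uniformly. Run the learner, and draw one string $(v,x,y)$ from its generator. If $(v_1,\dots,v_t)=w$, no training sample has this prefix of $v$, and $x_1\ne0$, set
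\[
X=(-1)^{y+\sum_i\ip{s_{i,v_i}}{x_i}} .
\]
Otherwise set $X=0$. With probability at least $1-\frac18-\frac3{20}-2^{-d}\ge0.7$, the generated string has a new prefix, has $x_1\ne0$, and has a noiseless label. As $w$ is independent of all this, $\E X\ge0.4\cdot2^{-t}$.

In hybrid $i$, give a uniform label to each training sample whose prefix first differs from $w$ at a position at most $i$. Hybrids $i-1$ and $i$ can be simulated from an LPN challenge with secret $s_{i,1-w_i}$. That secret is needed only for the samples which first differ at position $i$, and it is not needed to compute $X$.

In hybrid $t$, if no training sample has prefix $w$, the learner's input is independent of $s_{1,w_1}$. Hence $\E X=0$ there. Two consecutive hybrids therefore give a distinguisher with advantage $\Omega(1/(T\log T))$, contrary to the assumption.
\end{proof}

Together, Theorems~\ref{t:discrete} and~\ref{t:hard} answer the question of Ref.~\cite{SSHE} on quantum samples under the LPN assumption, without the auxiliary oracle of Ref.~\cite{Chen}.

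\section{Discussion and Conclusion}\label{s:end}

We have shown that quantum samples remove the exponential dependence on the number of components for two standard families of generative models. Gaussian mixtures with polynomially bounded and polynomially conditioned parameters become learnable in quasi-polynomial time, and mixtures of product distributions in polynomial time. The learners use no number theory, and their outputs run on a classical computer. Several questions remain.

\begin{enumerate}
\item Can Gaussian mixtures be learned from quantum samples in polynomial time? Lemma~\ref{l:quad} uses moments of at least logarithmic order, so this would require a different method.
\item Can the dependence on $\kappa$ be made polynomial in $\log\kappa$? Our bound remains quasi-polynomial for $\kappa=\exp(\operatorname{polylog}n)$, but it is not useful for exponentially narrow components.
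\item Can the learner output a small Gaussian mixture in place of a circuit?
\item Is learning only a generator for Gaussian mixtures from classical samples hard under a standard cryptographic assumption? The reduction recalled in Section~\ref{s:hard} does not settle this.
\end{enumerate}

\end{document}
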